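\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,natbib,booktabs,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\price}{price}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\fl}{floor}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{Explaining Kernel Clustering at the Optimal Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The price of explainability measures how much clustering cost is lost when the clusters must be the $k$ leaves of an axis-aligned decision tree. For kernel $k$-means in $\R^d$, Fleissner, Vankadara and Ghoshdastidar bounded it by $O(dk^2)$ for a class of kernels containing the Gaussian kernel. We prove a bound of $O(k)$ whose constant does not depend on the dimension, the kernel or the data. The same bound holds for all distance-based product kernels and all monotone radial kernels, and we give a matching lower bound for the Gaussian kernel. The upper bound is new even for ordinary $k$-means. There it improves the $O(k\log\log k)$ bound of Gupta, Pittu, Svensson and Yuan, and confirms their conjecture that the price of explainability is $\Theta(k)$.
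\end{abstract}

\section{Introduction}

A clustering is much easier to inspect when membership in each cluster is decided by a few questions about single features. \citet{moshkovitz2020} turned this observation into an approximation problem: find an axis-aligned decision tree with $k$ leaves whose $k$-means cost is close to that of the best unconstrained partition. The ratio of the two costs is called the \emph{price of explainability}, and their Iterative Mistake Minimization (IMM) algorithm keeps it at $O(k^2)$. A series of papers, reviewed in Appendix~\ref{app:related}, brought the upper bound down to $O(k\log\log k)$ \citep{gupta2023} and the lower bound up to $\Omega(k)$ \citep{gamlath2021}. \citet{gupta2023} conjectured that the lower bound is the truth.

Many datasets call for a nonlinear method such as kernel $k$-means \citep{dhillon2004}, and here the gap is wider. \citet{fleissner2024} run IMM on surrogate features, each depending on a single coordinate, and obtain trees whose nodes test whether a coordinate lies in an interval. Their main theorem gives a price of $O(dk^2)$ for products of \emph{interpretable Taylor kernels}, such as the Gaussian kernel. For distance-based product kernels their bound has a further factor that depends on the data. They ask for better guarantees and for lower bounds. Sharper bounds have since been proved for mixture models \citep{fleissner2026}, but we know of no improvement in the worst case.

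\begin{table}[b]
\caption{Worst-case price of explainability. The earlier upper bounds are due to \citet{gupta2023} in the first row and to \citet{fleissner2024} in the others.}
\label{table:results}
\centering
\begin{tabular}{llll}
\toprule
Kernel & Cuts used here & Earlier upper bound & This paper\\
\midrule
Linear (ordinary $k$-means) & $x_i\le\theta$ & $O(k\log\log k)$ & $\Theta(k)$\\
Gaussian & $x_i\le\theta$ & $O(dk^2)$ & $\Theta(k)$\\
Interpretable Taylor & $x_i\in[\theta_1,\theta_2]$ & $O(dk^2)$ & $O(k)$\\
Distance-based product & $x_i\in[\theta_1,\theta_2]$ & $O(dk^2\cdot C_{\mathrm{data}})$ & $O(k)$\\
Monotone radial & $x_i\le\theta$ & & $O(k)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our contributions.}
We close both gaps. In Section~\ref{sec:features} we show that it is enough for surrogate features to reproduce kernel distances up to a concave function. This removes the dimension and the data from the bounds, and reduces the problem to a Euclidean one. In Section~\ref{sec:peeling}, the core of the paper, we solve the Euclidean problem with a loss of $O(k)$. The algorithm, Guarded Peeling, keeps track of centers that have already been cut away from a cell, so that points which lost their center still end up near it. In Section~\ref{sec:price} we deduce the $O(k)$ bound for kernels and show that it is optimal for the Gaussian kernel, even with interval cuts. Table~\ref{table:results} lists the results.

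\section{Background and preliminaries}

Throughout, $X\subset\R^d$ is a finite dataset with at least $k$ points, $x_i$ is the $i$-th coordinate of $x$, and $\|\cdot\|$ is the Euclidean or Hilbert norm.

\paragraph{Kernel $k$-means.}
A kernel is a function $K(x,y)=\langle\psi(x),\psi(y)\rangle$, where $\psi$ maps into a Hilbert space. We write $\Delta_K(x,y)=\|\psi(x)-\psi(y)\|^2$. If $C_1,\dots,C_k$ partition $X$ and $\mu_l$ is the mean of $\psi$ over $C_l$, then
\begin{equation}\label{eq:cost}
\cost(C_1,\dots,C_k)=\sum_{l=1}^k\sum_{x\in C_l}\|\psi(x)-\mu_l\|^2=\sum_{l=1}^k\frac1{2|C_l|}\sum_{x,y\in C_l}\Delta_K(x,y).
\end{equation}
The minimum over all partitions is $\cost_{opt}(X)$. The linear kernel $K(x,y)=\langle x,y\rangle$ gives ordinary $k$-means.

\paragraph{Explainable clustering.}
The nodes of a \emph{threshold tree} test whether $x_i\le\theta$. Following \citet{fleissner2024}, the nodes of an \emph{interpretable decision tree} test whether $x_i\in[\theta_1,\theta_2]$. On finite data, any interval or half-line can be replaced by one of this form, so threshold trees are a special case. We write $\cost(T,X)$ for the cost of the partition of $X$ into the leaves of $T$. The price of explainability $\price(X)$ is the minimum of $\cost(T,X)/\cost_{opt}(X)$ over interpretable decision trees with at most $k$ leaves. Asking for exactly $k$ leaves changes nothing, since splitting a leaf never raises the cost. If every leaf of $T$ contains exactly one point of a set $U$ of \emph{centers}, then $T(x)$ denotes the center in the leaf of $x$.

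\paragraph{Classes of kernels.}
A \emph{monotone radial kernel} is a kernel $h(\|x-y\|)$ with $h$ non-increasing. The Gaussian kernel $e^{-\gamma\|x-y\|^2}$ and the Mat\'ern kernels are examples. A \emph{distance-based product kernel} is a product $\prod_i h(|x_i-y_i|)$ of kernels on $\R$, with $h$ non-increasing and $h(0)=1$. The Laplace kernel $e^{-\gamma\|x-y\|_1}$ is an example.

An \emph{interpretable Taylor kernel} \citep[Definition~3]{fleissner2024} is a kernel on an interval of the form
\begin{equation}\label{eq:taylor}
K_i(t,t')=f(t)f(t')g(tt')=\sum_{j\ge0}\phi_{i,j}(t)\phi_{i,j}(t'),\qquad \phi_{i,j}(t)=t^jf(t)\sqrt{g^{(j)}(0)/j!},
\end{equation}
where $f$ is differentiable, $g$ is given by a power series with non-negative coefficients, and the derivative of each $t^jf(t)$ has at most one zero. In products $\prod_iK_i(x_i,y_i)$ of such kernels we assume $0\le K_i(t,t')\le K_i(t,t)=1$. \citet{fleissner2024} state the normalization, and use non-negativity when they apply the AM--GM inequality. It cannot be dropped (Remark~\ref{rem:negative} in Appendix~\ref{app:features}).

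\section{From kernel k-means to k-means via faithful features}\label{sec:features}

The factor $d$ in the analysis of \citet{fleissner2024} comes from comparing $1-\prod_iK_i$ with $\sum_i(1-K_i)$. These two quantities can indeed differ by a factor $d$, but only because the first is capped at $1$. A cap is a concave function, and concave functions are harmless when the tree is random and its guarantee holds for each point separately. This suggests the following notion. We call a function on an interval \emph{unimodal} if it is monotone on either side of some point.

\begin{definition}[\textbf{Faithful features}]\label{def:faithful}
A map $\phi:X\to\R^D$ is $\beta$-faithful for $K$ if each of its components is a unimodal function of one input coordinate, and there is a concave non-decreasing function $F$ on $[0,\infty)$ with $F(0)=0$ such that
\[
\Delta_K(x,y)\le F\big(\|\phi(x)-\phi(y)\|^2\big)\le\beta\,\Delta_K(x,y)\qquad\text{for all }x,y\in X.
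\]
\end{definition}

One side of a threshold cut on a unimodal feature is an interval. Hence, as observed by \citet{fleissner2024}, a threshold tree on $\phi(X)$ is an interpretable decision tree on $X$.

\begin{proposition}[\textbf{Existence of faithful features}]\label{prop:faithful}
On every dataset, the identity map is $4$-faithful for the linear kernel and for all monotone radial kernels. Products of interpretable Taylor kernels and distance-based product kernels have $32$-faithful feature maps.
\end{proposition}

\begin{proposition}[\textbf{Pointwise guarantees transfer to kernels}]\label{prop:transfer}
Let $\phi$ be $\beta$-faithful for $K$, and let $C_1,\dots,C_k$ partition $X$. Let $y_l\in C_l$ minimize $\|\psi(y)-\mu_l\|$, and put $U=\{\phi(y_1),\dots,\phi(y_k)\}$. Suppose a random threshold tree $T$ on $\R^D$ has one point of $U$ per leaf and satisfies $\E\|T(v)-c\|^2\le\alpha\|v-c\|^2$ for all $v\in\R^D$ and $c\in U$. Then
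\[
\E\cost(T,X)\le4\beta(1+\alpha)\cost(C_1,\dots,C_k).
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:features}. It remains to achieve $\alpha=O(k)$.

\section{Guarded Peeling}\label{sec:peeling}

When a cut separates a point $x$ from its center $c$, the usual analysis charges $x$ the squared diameter of the current set of centers. This is wasteful if the diameter is due to a few outlying centers. To pay less, we must prevent later cuts from sending $x$ to an outlier. We do so by remembering $c$ in a small box, which may be cut only if both sides keep a center close to it.

\paragraph{Guards.}
The boxes form a nested family, with one box for every scale.

\begin{definition}[\textbf{Guards, levels and debts}]\label{def:guard}
A guard $G$ is a finite non-empty set of pairs $(y,r)\in\R^d\times[0,\infty)$. We call $r$ the tag of the pair, and write $\fl(G)$ for the smallest tag. Let $Q_r(G)$ be the smallest axis-aligned box containing all points with tag at most $r$. It is empty for $r<\fl(G)$. The guard has width at most $\kappa$ if $\diam Q_r(G)\le\kappa r$ for all $r\ge\fl(G)$. It is anchored in a set $S$ if $Q_{\fl(G)}(G)$ meets $S$.

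Given $\delta>0$, the label and the level of a point $y$ are
\[
\ell_G(y)=\min\{r: y\in Q_r(G)\},\qquad
\lambda_G(y)=\min\{r\ge\fl(G):\dist(y,Q_r(G))\le\delta r\},
\]
where $\min\emptyset=\infty$. The debt $\rho(c;S,G)$ is $0$ if $c\in S$, and $\ell_G(c)$ otherwise.
\end{definition}

Each cell of the tree will carry its set of centers $S$ and a guard $G$ of width at most $1$ that is anchored in $S$. At a leaf $S=\{q\}$, the center $q$ lies in every non-empty box, so
\begin{equation}\label{eq:leaf}
\|q-c\|\le\rho(c;\{q\},G)\qquad\text{for every center }c.
\end{equation}
Our task is therefore to keep the debt of $c$ small along the path of $x$.

\paragraph{The peeling step.}
The procedure \textsc{Peel} repeatedly cuts groups of centers away from a point $z$. Its input is a set $S$ of $m$ centers, a guard $G$, the point $z$, a non-empty set $A\subseteq S$ of \emph{active} centers, a quota $\omega$, and $\delta\in(0,1/16]$. We describe it in coordinates in which $z=0$. Put
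\[
\sigma=\min_{p\in A}\|p\|,\qquad w_q=\max\{\|q\|^2,\sigma^2\}\quad(q\in S),\qquad \Lambda=384/\delta^2 .
\]
A cut $(i,\theta)$ with $\theta\ne0$ has the two sides $\{y_i\le\theta\}$ and $\{y_i>\theta\}$. The one containing $0$ is \emph{inner} and the other is \emph{outer}. The relative distance of a point $y$ from the cut is $u(y)=|y_i-\theta|/|\theta|$. Let $\nu$ be the finite measure on cuts that has density $|\theta|\,d\theta$ on $0<|\theta|\le\max_{q\in S}|q_i|$ in each coordinate $i$.

The procedure maintains the set $L$ of centers not yet peeled off, initially $S$, and a \emph{priority} $\tau(q)$ for each $q\in S$, initially $\infty$. A small value of $\tau(q)$ records that a cut has passed close to $q$. We write
\[
V=\sum_{q\in L}w_q,\qquad W(t)=\sum_{q\in S:\ \tau(q)\le t}w_q .
\]

\begin{definition}[\textbf{Admissible cuts}]\label{def:admissible}
A cut is admissible if there is a center $p\in A\cap L$ on its outer side, called its sponsor, such that the following hold.
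\begin{enumerate}
\item[(A1)] $|\{q\in S:u(q)\le t\}|\le\Lambda mt$ for all $t>0$.
\item[(A2)] Some $q^*\in L$ on the outer side satisfies $w_{q^*}\le\Lambda Vu(q)$ for all $q\in L$.
\item[(A3)] $(1+\delta/2)y$ is on the inner side for every $y\in\R^d$ with $\ell_G(y)<\lambda_G(p)$.
\item[(A4)] $2q$ is on the inner side for every $q\in S$ with $W(\tau(q))\le w_p/\Lambda$.
\end{enumerate}
If there are several possible sponsors, we choose one by a fixed rule.
\end{definition}

Conditions (A1) and (A2) keep the threshold away from the centers. Condition (A3) protects centers lost before this call, and (A4) protects centers lost during it. Algorithm~\ref{alg:peel} executes admissible cuts as they arrive in a Poisson process.

\begin{algorithm}[t]
\caption{\textsc{Peel}$(S,G,z,A,\omega,\delta)$, in coordinates with $z=0$}
\label{alg:peel}
\begin{algorithmic}
\State Draw a Poisson process $\Pi$ of triples $e=(s,i,\theta)$, $s>0$, with intensity $ds\otimes\nu$.
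\For{$e=(s,i,\theta)\in\Pi$ in order of time $s$, as long as $|S\setminus L|<\omega$}
\If{$(i,\theta)$ is admissible}
\State For all $q\in L$, set $\tau(q)\gets\min\{\tau(q),\tau_e(q)\}$, where $\tau_e(q)=u(q)\sqrt{w_q/s}$.
\State Cut the cell containing $0$, and remove the centers on the outer side from $L$.
\EndIf
\EndFor
\State $G'\gets G\cup\{(0,0)\}\cup\{(q,\delta^{-1}\sqrt{W(\tau(q))}):q\in S\}$
\For{each resulting cell, with set of centers $B$}
\If{$B$ was peeled off by a cut with sponsor $p$}
\State $r_B\gets\min\{\lambda_G(p),\ \min_{q\in B}\delta^{-1}\sqrt{w_q}\}$, and $b_B\gets$ a center ($p$ or $q$) attaining the minimum
\Else{ ($B=L$ is the \emph{remainder})}
\State $r_B\gets\min\{\fl(G),\ \sigma/\delta\}$, and $b_B\gets$ a center as in (P3)
\EndIf
\State Output the cell with the guard $G_B=\{(y,\max\{r,r_B\}):(y,r)\in G'\}\cup\{(b_B,r_B)\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

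We only call \textsc{Peel} on inputs that satisfy three conditions.
\begin{enumerate}
\item[(P1)] $G$ has width at most $\kappa\le1$, and $0\in Q_{\fl(G)}(G)$.
\item[(P2)] $\sigma>0$, $\ 0<\omega\le|A|/2$, and $\|q\|\le2\sigma/\delta$ for all $q\in S\setminus A$.
\item[(P3)] In every run, the final set $L$ contains a center $b$ with $\|b\|\le\sigma$ and $\lambda_G(b)=\fl(G)$.
\end{enumerate}
Every executed cut then has a center on both sides.

\begin{proposition}[\textbf{One peeling step adds little debt}]\label{prop:peel}
Under (P1)--(P3), \textsc{Peel} stops almost surely, and the following hold.
\begin{enumerate}
\item[(i)] Each $G_B$ is anchored in $B$, has floor $r_B$ and width at most $\kappa+3\delta$, and satisfies $Q_r(G_B)\supseteq Q_r(G')\supseteq Q_r(G)$ for $r\ge r_B$.
\item[(ii)] Let $x,c\in\R^d$, and let $B$ be the set of centers of the cell to which the executed cuts send $x$. Then, for an absolute constant $\alpha_1$,
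\[
\E\,\rho(c;B,G_B)^2\le\rho(c;S,G)^2+\alpha_1\delta^{-12}\,m\,\|x-c\|^2 .
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:peel}.

\paragraph{The full algorithm.}
Algorithm~\ref{alg:main} works in rounds of at most two peeling steps. After the first step, every cell that is still large has many centers close to its smallest box. The second step moves $z$ to the median of these centers and splits them up. The number of centers per cell falls geometrically with the round $t$. We can therefore afford $\delta$ of order $t^{-2}$, which keeps the total width bounded.

\begin{algorithm}[t]
\caption{Guarded Peeling}
\label{alg:main}
\begin{algorithmic}
\Require A set $U\subset\R^d$ of $k$ centers
\Ensure A threshold tree with one center per leaf
\State Start from the cell $\R^d$ with centers $U$ and guard $\{(o,0)\}$, for any $o\in U$.
\For{$t=1,2,\dots$ and each cell $(S,G)$ with $m=|S|\ge2$ at the start of round $t$}
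\State $\delta\gets1/(16t^2)$
\State $R\gets$ the $(\lfloor m/2\rfloor+1)$-th smallest of the levels $\lambda_G(q)$, $q\in S$
\State $N\gets\{q\in S:\lambda_G(q)\le R\}$
\If{$R>\fl(G)$}\Comment{Step 1}
\State Pick $z\in S\cap Q_{\fl(G)}(G)$, and put $A=\{p\in S:\lambda_G(p)\ge R\}$.
\State Split the cell by \textsc{Peel}$(S,G,z,A,|A|/2,\delta)$.
\EndIf
\If{a resulting cell $(B,H)$, possibly $(S,G)$ itself, has $|B|>3m/4$}\Comment{Step 2}
\State $n\gets|B\cap N|$, and $z\gets$ a coordinatewise median of $B\cap N$
\State $\sigma\gets$ the $\lceil n/4\rceil$-th largest of the distances $\|q-z\|$, $q\in B\cap N$
\State $A\gets\{p\in B:\|p-z\|\ge\sigma\}$
\State Split that cell by \textsc{Peel}$(B,H\cup\{(z,\fl(H))\},z,A,n/8,\delta)$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{Pointwise guarantee for Guarded Peeling}]\label{theo:pointwise}
There is an absolute constant $\alpha_0$ with the following property. For every set $U\subset\R^d$ of $k$ centers, Algorithm~\ref{alg:main} returns a random threshold tree $T$ with $k$ leaves, one per center, such that
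\[
\E\|T(x)-c\|^2\le\alpha_0\,k\,\|x-c\|^2\qquad\text{for all }x\in\R^d,\ c\in U .
\]
\end{theorem}

The proof is in Appendix~\ref{app:pointwise}. Note that the algorithm sees only the centers.

\section{The price of explainability for kernels}\label{sec:price}

Inserting Theorem~\ref{theo:pointwise} and Proposition~\ref{prop:faithful} into Proposition~\ref{prop:transfer} proves our main result.

\begin{theorem}[\textbf{The price of explainability is at most linear}]\label{theo:main}
Let $K$ be a product of interpretable Taylor kernels, a distance-based product kernel, a monotone radial kernel, or the linear kernel. For every partition $C_1,\dots,C_k$ of a dataset $X\subset\R^d$, Guarded Peeling on faithful features gives an interpretable decision tree $T$ with at most $k$ leaves such that
\[
\E\cost(T,X)\le128\,(1+\alpha_0k)\,\cost(C_1,\dots,C_k).
\]
In particular $\price(X)=O(k)$, uniformly in $d$, $K$ and $X$. For monotone radial kernels and the linear kernel, $T$ is a threshold tree.
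\end{theorem}

Thus one-sided cuts suffice for the Gaussian kernel, although it has no monotone exact feature map \citep[Theorem~2]{fleissner2024}. Interval cuts do not improve the order of the price.

\begin{theorem}[\textbf{A matching lower bound}]\label{theo:lower}
For every $k\ge4$, both for the linear kernel and for the Gaussian kernel with any $\gamma>0$, there are a dimension $d$ and a dataset $X\subset\R^d$ with $\price(X)\ge k/192$.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, adapts the $k$-means constructions of \citet{gamlath2021} and \citet{esfandiari2022}. The Gaussian kernel belongs to all three nonlinear classes in Theorem~\ref{theo:main}, so the theorem is optimal for each class. Individual kernels can do better.

\begin{remark}[\textbf{The Laplace kernel}]
\citet[Theorem~1]{gupta2023} show that the data-oblivious Random Thresholds algorithm satisfies $\E\|x-T(x)\|_1\le(1+H_{k-1})\min_{c\in U}\|x-c\|_1$, where $H_{k-1}$ is the harmonic number. For the Laplace kernel, $\Delta_K$ is a concave increasing function of $\|x-y\|_1$. The proof of Proposition~\ref{prop:transfer} then gives $\price(X)\le2(1+H_{k-1})$.
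\end{remark}

\section{Conclusion and Discussion}

The worst-case price of explainability is $\Theta(k)$ both for $k$-means and for Gaussian kernel $k$-means. Up to a constant factor, the nonlinearity of the kernel costs nothing.

\paragraph{Limitations and open questions.}
The constant $\alpha_0$ given by our proof is very large. We have not tried to optimize it, and we make no claim about the empirical performance of the algorithm. \citet{gupta2023} also conjectured that the $k$-means variant of Random Thresholds attains $O(k)$. Our algorithm is a different one, and we do not settle that question. Finally, our lower bound is high-dimensional, and it does not determine the price for kernels when $d$ is fixed.

\appendix

\section{Related work on explainable clustering}\label{app:related}

For $k$-means, the $O(k^2)$ bound of \citet{moshkovitz2020} was improved to $k\cdot\mathrm{polylog}(k)$ by \citet{makarychev2021} and \citet{gamlath2021}, to $O(k\log k)$ by \citet{esfandiari2022}, and to $O(k\log\log k)$ by \citet{gupta2023}. \citet{charikar2022} give better bounds in low dimension, and \citet{kulkarni2026} treats private and $\ell_p^p$ variants. For $k$-medians the price is $\Theta(\log k)$ \citep{gupta2023,makarychev2023}. For kernels, the closest work is that of \citet{fleissner2024,fleissner2026}. Other tree constructions that apply to kernel clusterings are due to \citet{ohl2024} and \citet{argov2025}.

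Several of our ingredients come from this literature. Peeling centers away from a median, with thresholds whose squares are uniformly distributed, appears in the bi-criteria algorithm of \citet{makarychev2022}. Keeping thresholds away from the centers is common to the randomized $k$-means algorithms above. Charging the cost of cuts to the centers they split off is due to \citet{esfandiari2022}. \citet{gupta2023} use exponential clocks, and use the fact that geometrically shrinking cells give a total loss of $O(k)$. Interval cuts and Taylor features are due to \citet{fleissner2024}. What is new here is the use of guards and priorities to control where a point goes after it has lost its center.

\section{Proofs from Section~\ref{sec:features}}\label{app:features}

\subsection{Proof of Proposition~\ref{prop:faithful}}

We start with a standard concave majorant argument.

\begin{lemma}\label{lem:concave}
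Let $h(|s-t|)$ be a kernel on $\R$ with $h$ non-increasing, and put $\chi=h(0)-h$. For any $0<t_1<\dots<t_J$ there are $a_1,\dots,a_J\ge0$ such that
\[
\chi(t)\le\sum_{j=1}^J a_j\min\{t^2,t_j^2\}\le4\chi(t)\qquad\text{for }t\in\{0,t_1,\dots,t_J\}.
\]
\end{lemma}

\begin{proof}
Since $\sqrt{2\chi(|s-t|)}$ is a distance in Hilbert space, $\sqrt\chi$ is subadditive. It is also non-decreasing, so $\chi(t)\le\lceil t/s\rceil^2\chi(s)\le2(1+t^2/s^2)\chi(s)$ for $s,t>0$. The function $F_0(v)=\min_j2(1+v/t_j^2)\chi(t_j)$ is concave, non-negative and non-decreasing, and $\chi(t_j)\le F_0(t_j^2)\le4\chi(t_j)$. Interpolate linearly through $(0,0)$ and the points $(t_j^2,F_0(t_j^2))$, and continue with a constant. The result is concave and non-decreasing, so it has the form $v\mapsto\sum_ja_j\min\{v,t_j^2\}$ with $a_j\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:faithful}]
For the linear kernel take $F(v)=v$. For a monotone radial kernel we have $\Delta_K(x,y)=2\chi(\|x-y\|)$. Apply Lemma~\ref{lem:concave} to the positive distances in $X$, and take $F(v)=2\sum_ja_j\min\{v,t_j^2\}$.

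Now let $K=\prod_iK_i$ with $0\le K_i\le1$ and $K_i(t,t)=1$. Put $\Sigma=\Sigma(x,y)=\sum_i(1-K_i(x_i,y_i))$. From $\max\{0,1-\Sigma\}\le K\le e^{-\Sigma}$ and $\Delta_K=2(1-K)$ we get
\[
\min\{1,\Sigma\}\le\Delta_K(x,y)\le2\min\{1,\Sigma\}.
\]
It therefore suffices to find unimodal features with
\begin{equation}\label{eq:sigma}
\tfrac12\Sigma(x,y)\le\|\phi(x)-\phi(y)\|^2\le8\,\Sigma(x,y)\qquad(x,y\in X),
\end{equation}
for then $F(v)=2\min\{1,2v\}$ works with $\beta=32$.

\emph{Taylor kernels.} The features $\phi_{i,j}$ in \eqref{eq:taylor} are unimodal, because a derivative keeps its sign on an interval where it has no zero. Let $\phi$ consist of those with $j\le M$. As $M\to\infty$, $\|\phi(x)-\phi(y)\|^2$ increases to $2\Sigma(x,y)$. Since $X$ is finite, \eqref{eq:sigma} holds for large $M$.

\emph{Distance-based kernels.} We have $h\ge0$. Indeed, if $h(t)<0$, the entries of the kernel matrix of sufficiently many points with spacing $t$ would have a negative sum.

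Consider the tents $\Gamma_n(s)=\max\{0,1-|s-n|\}$, $n\in\mathbb Z$. We claim that
\begin{equation}\label{eq:tents}
\tfrac12\min\{1,(s-t)^2\}\le\sum_n(\Gamma_n(s)-\Gamma_n(t))^2\le2\min\{1,(s-t)^2\}.
\end{equation}
The curve $s\mapsto(\Gamma_n(s))_n$ is $\sqrt2$-Lipschitz, and its values are non-negative vectors with squared norm in $[1/2,1]$. This gives the upper bound. If $s,t$ lie in one interval $[n,n+1]$, the sum is $2(s-t)^2$. If $s=n-a$ and $t=n+b$ with $a,b\in[0,1]$, it is at least $a^2+b^2\ge(s-t)^2/2$. In the remaining case, up to exchanging $s$ and $t$, the two vectors have disjoint supports and the sum is at least $1$.

Apply Lemma~\ref{lem:concave} to all positive values $|x_i-y_i|$ with $x,y\in X$. Let $\phi$ consist of the unimodal features $\sqrt{a_j}\,t_j\,\Gamma_n(x_i/t_j)$, keeping the finitely many that do not vanish on $X$. Then \eqref{eq:tents} and Lemma~\ref{lem:concave} give \eqref{eq:sigma}.
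\end{proof}

\begin{remark}[\textbf{Non-negativity is needed}]\label{rem:negative}
The kernel $K_i(t,t')=(1+tt')/\sqrt{(1+t^2)(1+t'^2)}$ on $\R$ has the form \eqref{eq:taylor}, but takes negative values. Let $d=k=2$ and $X=\{-M,M\}^2$. As $M\to\infty$, the product kernel tends to $1$ on opposite corners and to $-1$ on adjacent corners. So $\cost_{opt}(X)\to0$, while every tree with two leaves keeps two adjacent corners together. The price is unbounded.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:transfer}}

\begin{proof}
By the choice of $y_l$,
\begin{equation}\label{eq:medoid}
\sum_{x\in C_l}\Delta_K(x,y_l)=\sum_{x\in C_l}\|\psi(x)-\mu_l\|^2+|C_l|\,\|\psi(y_l)-\mu_l\|^2\le2\sum_{x\in C_l}\|\psi(x)-\mu_l\|^2 .
\end{equation}
For each leaf fix one of the points $y_1,\dots,y_k$ whose image is the center of that leaf, and let $\hat y(x)$ be the point fixed for the leaf of $\phi(x)$. The mean minimizes the sum of squared distances, so $\cost(T,X)\le\sum_x\Delta_K(x,\hat y(x))$.

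For $x\in C_l$, the triangle inequality gives $\E\|\phi(x)-T(\phi(x))\|^2\le(2+2\alpha)\|\phi(x)-\phi(y_l)\|^2$. Concavity gives $F(av)\le aF(v)$ for $a\ge1$. By Jensen's inequality,
\[
\E\,\Delta_K(x,\hat y(x))\le F\big((2+2\alpha)\|\phi(x)-\phi(y_l)\|^2\big)\le(2+2\alpha)\,\beta\,\Delta_K(x,y_l).
\]
Sum over $x$ and use \eqref{eq:medoid}.
\end{proof}

\section{Analysis of the peeling step (Proposition~\ref{prop:peel})}\label{app:peel}

We assume (P1)--(P3) and $z=0$. For an executed triple $e\in\Pi$, we write $L_e$ and $V_e$ for the values of $L$ and $V$ just before $e$, and $u_e$ for the relative distance from its cut. We will use two properties of $\nu$:
\begin{equation}\label{eq:nu}
\nu\{\text{cuts with $y$ on the outer side}\}\le\frac{\|y\|^2}2,\qquad
\int_{\text{cuts separating $x$ and $c$}}u(c)\,d\nu\le\frac{\|x-c\|^2}2 .
\end{equation}
The second holds because $u(c)\,|\theta|=|\theta-c_i|$.

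\subsection{Levels}

Since $0\in Q_{\lambda_G(p)}(G)$ and the width is at most $1$, every point $p$ satisfies
\begin{equation}\label{eq:level1}
\|p\|\le(1+\delta)\lambda_G(p).
\end{equation}
Put $Q^-(p)=\{y:\ell_G(y)<\lambda_G(p)\}$. This set is empty if $\lambda_G(p)=\fl(G)$. Otherwise it equals $Q_r(G)$ for all $r$ slightly below $\lambda_G(p)$, and $\dist(p,Q_r(G))>\delta r$ for these $r$. Hence, if $\lambda_G(p)>\fl(G)$, then
\begin{equation}\label{eq:level2}
0\in Q^-(p),\qquad\diam Q^-(p)\le\lambda_G(p),\qquad\|p\|\ge\dist(p,Q^-(p))\ge\delta\lambda_G(p).
\end{equation}

\subsection{Active centers are peeled off quickly}

\begin{lemma}\label{lem:mass}
In any state of the procedure and for any $p\in A\cap L$, the admissible cuts with $p$ on the outer side have $\nu$-measure at least $\delta^2w_p/32$.
\end{lemma}

\begin{proof}
Note that $w_p=\|p\|^2$. We consider only cuts with $p$ on the outer side, and take $p$ as the sponsor.

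\emph{Cuts satisfying (A3).} If $Q^-(p)$ is empty, all these cuts satisfy (A3), and their measure is $w_p/2$. Otherwise let $Q=(1+\delta/2)Q^-(p)$. By \eqref{eq:level2}, $Q$ is a box containing $0$ and $\dist(p,Q)\ge\delta\lambda_G(p)/2$. In coordinate $i$, the thresholds between $Q$ and $p_i$ form an interval on one side of $0$. If its length is $l_i$, its measure is at least $l_i^2/2$, and $\sum_il_i^2=\dist(p,Q)^2$. By \eqref{eq:level1}, the total measure is at least $\delta^2\lambda_G(p)^2/8\ge\delta^2w_p/16$.

We now bound the measure of the cuts that violate the other conditions. For (A1) and (A2), fix a coordinate with $a=p_i>0$. The case $p_i<0$ is symmetric.

\emph{Violations of (A1).} Suppose $\theta\in(a2^{-j-1},a2^{-j}]$ violates (A1). Then for some $r>0$ the open interval $(\theta-r,\theta+r)$ contains $q_i$ for more than $\Lambda mr/\theta\ge\Lambda mr2^j/a$ centers $q\in S$. A disjoint family of such intervals has total length at most $2a2^{-j}/\Lambda$. By Vitali's covering lemma, any finite family of intervals has a disjoint subfamily covering at least a third of the measure of its union. Applied to compact sets of violating thresholds, this shows that the violating thresholds in $(a2^{-j-1},a2^{-j}]$ have length at most $6a2^{-j}/\Lambda$. Their $\nu$-measure is at most $6a^24^{-j}/\Lambda$. Summing over $j\ge0$ and over the coordinates gives $8w_p/\Lambda$.

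\emph{Violations of (A2).} The values $q_i$, $q\in L$, divide $(0,a)$ into open intervals. For each interval choose $q^*\in L$ such that $q_i^*$ is its upper end. Different intervals get different centers. If a threshold in the interval has distance at least $aw_{q^*}/(\Lambda V)$ from both ends, then $u(q)\ge w_{q^*}/(\Lambda V)$ for all $q\in L$, so (A2) holds. The other thresholds have total length at most $2a/\Lambda$, and measure at most $2a^2/\Lambda$. Summing over the coordinates gives $2w_p/\Lambda$.

\emph{Violations of (A4).} The centers $q$ with $W(\tau(q))\le w_p/\Lambda$ have total weight at most $w_p/\Lambda$, as one sees from the one with the largest $\tau(q)$. By \eqref{eq:nu}, each excludes measure at most $\|2q\|^2/2\le2w_q$. The total is at most $2w_p/\Lambda$.

The measure that remains is at least $\delta^2w_p/16-12w_p/\Lambda=\delta^2w_p/32$.
\end{proof}

For $q\in S$, let $E_q(s)$ be the event that just before time $s$ the procedure has not stopped and $q\in L$. These events decrease in $s$. Put $\eta=\delta^4/128$.

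\begin{lemma}\label{lem:survival}
For all $q\in S$ and $s>0$ we have $\Prob(E_q(s))\le2e^{-\eta w_qs}$. This remains true if finitely many fixed triples are added to $\Pi$.
\end{lemma}

\begin{proof}
The set of admissible cuts is determined by the past and changes only when a cut is executed. By Lemma~\ref{lem:mass}, while the procedure runs, a center $p\in A\cap L$ is peeled off with conditional intensity at least $\delta^2w_p/32$. That lemma holds in every state, so added triples do not affect this. Hence $\Prob(E_p(s))\le e^{-\delta^2w_ps/32}$, which proves the claim for active centers.

If the procedure has not stopped just before time $s$, then fewer than $\omega\le|A|/2$ centers have been peeled off, so $E_p(s)$ holds for more than half of the centers $p\in A$. By Markov's inequality, this has probability at most $2e^{-\delta^2\sigma^2s/32}$. For $q\notin A$, (P2) gives $\sigma^2\ge\delta^2w_q/4$, and the claim follows.
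\end{proof}

In particular, the procedure stops almost surely. It executes at least one cut, and the first one makes all priorities finite. From now on, $\tau$ and $W$ denote the final values unless we say otherwise.

\subsection{The new guards}

\begin{proof}[Proof of Proposition~\ref{prop:peel}(i)]
The diameter of a box is the norm of its vector of side lengths. The triangle inequality for these vectors gives two facts. Enlarging a box $Q$ to contain a point $y$ raises its diameter by at most $\dist(y,Q)$. The smallest box around two intersecting boxes has diameter at most the sum of their diameters.

Let $G''$ consist of the pairs added to $G$ to form $G'$. The centers with tag at most $r$ in $G''$ satisfy $W(\tau(q))\le\delta^2r^2$, so their squared norms sum to at most $\delta^2r^2$. A side $[-a,b]$ of $Q_r(G'')$ has squared length at most $2a^2+2b^2$. Hence $\diam Q_r(G'')\le\sqrt2\,\delta r$. All non-empty boxes of $G$ and $G''$ contain $0$, so $G'$ has width at most $\kappa+\sqrt2\,\delta$.

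Next, $\dist(b_B,Q_{r_B}(G'))\le\delta r_B$. Indeed, by construction either $r_B=\lambda_G(b_B)$, or $\|b_B\|\le\delta r_B$, and all boxes of $G'$ contain $0$. For $r\ge r_B$, the box $Q_r(G_B)$ is $Q_r(G')$ enlarged to contain $b_B$. Its diameter is at most $(\kappa+\sqrt2\,\delta+\delta)r$. The other claims are immediate from the definition of $G_B$.
\end{proof}

\subsection{Charging the debt to cuts}

Fix $x$ and $c$, and let $B$ be as in Proposition~\ref{prop:peel}(ii). Let $\mathcal E$ be the set of executed triples whose cut has $x$ and $c$ on different sides. Define
\[
Y=\sum_{e\in\mathcal E}V_e\,u_e(c),\qquad Z=\sum_{e\in\mathcal E:\ c\in L_e}W(\tau_e(c)).
\]

\begin{lemma}\label{lem:charge}
In every run, $\rho(c;B,G_B)^2\le\rho(c;S,G)^2+\Lambda\delta^{-2}(Y+Z)$.
\end{lemma}

\begin{proof}
We may assume $c\notin B$. By part (i), the new debt is at most $\max\{\ell_{G'}(c),r_B\}$.

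\emph{Case 1: $c\notin S$.} The old debt is $\ell_G(c)\ge\ell_{G'}(c)$, so we may assume $r_B>\ell_G(c)$. Then $r_B>\fl(G)$, so $B$ is not the remainder. It was peeled off by some $e$ with sponsor $p$, and $\lambda_G(p)\ge r_B>\ell_G(c)$. By (A3), $c_i/\theta\le1/(1+\delta/2)$ for this cut. So $c$ is on the inner side and $u_e(c)\ge\delta/3$. Since $x$ is on the outer side, $e\in\mathcal E$. Therefore $\delta^2r_B^2\le w_p\le V_e\le(3/\delta)V_eu_e(c)\le\Lambda Y$.

\emph{Case 2: $c\in S$.} Let $e$ be the first executed triple with $x$ or $c$ on its outer side. Since $c\notin B$, it exists and belongs to $\mathcal E$. Also $c\in L_e$, so $\tau(c)\le\tau_e(c)$ and
\[
\delta^2\ell_{G'}(c)^2\le W(\tau(c))\le W(\tau_e(c))\le Z .
\]
It remains to bound $r_B$. There are three possibilities.
\begin{itemize}
\item $B$ is the remainder. Then $\delta^2r_B^2\le\sigma^2\le w_c\le W(\tau(c))\le Z$.
\item $B$ is peeled off by $e$. By (A2) with $q=c$, we have $\delta^2r_B^2\le w_{q^*}\le\Lambda V_eu_e(c)\le\Lambda Y$.
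\item $B$ is peeled off by a later triple $e'$ with sponsor $p$. Then $\delta^2r_B^2\le w_p$. Let $\tau'$ and $W'$ be the values just before $e'$. Priorities only decrease, so $\tau'(c)\le\tau_e(c)$ and $W'\le W$ pointwise. If $W'(\tau'(c))>w_p/\Lambda$, then $w_p\le\Lambda W(\tau_e(c))\le\Lambda Z$. Otherwise (A4) applies to $c$. Then $c$ is on the inner side of $e'$ and $u_{e'}(c)\ge1/2$. So $e'\in\mathcal E$ and $w_p\le V_{e'}\le2Y$.\qedhere
\end{itemize}
\end{proof}

\subsection{The expected charge}

We use the Mecke equation \citep[Theorem~4.1]{last2017}: for a Poisson process $\Pi$ with $\sigma$-finite intensity $\mu$ and a non-negative measurable function $\Phi$,
\[
\E\sum_{e\in\Pi}\Phi(e,\Pi)=\int\E\,\Phi(e,\Pi\cup\{e\})\,d\mu(e).
\]

\begin{lemma}\label{lem:expect}
$\E Y\le\eta^{-1}m\|x-c\|^2$ and $\E Z\le32\,\eta^{-2}m\|x-c\|^2$.
\end{lemma}

\begin{proof}
If $e$ is executed at time $s$, then $V_e=\sum_qw_q\mathbf 1[E_q(s)]$. By the Mecke equation, Lemma~\ref{lem:survival} and \eqref{eq:nu},
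\[
\E Y\le\frac{\|x-c\|^2}2\sum_{q\in S}\int_0^\infty2w_qe^{-\eta w_qs}\,ds=\frac m\eta\|x-c\|^2 .
\]

For $Z$ we may assume $c\in S$. Condition (A1) depends only on the cut. Fix a cut $(i,\theta)$ that satisfies it, and put $u=u(c)$, which is positive by (A1). For $e=(s,i,\theta)$, the number $t_s=\tau_e(c)=u\sqrt{w_c/s}$ is not random. Let $\Prob_s$ be the law of the run on $\Pi\cup\{e\}$, and put
\[
I(i,\theta)=\int_0^\infty\sum_{q\in S}w_q\,\Prob_s\big(E_c(s),\ \tau(q)\le t_s\big)\,ds .
\]
By the Mecke equation, $\E Z$ is at most the $\nu$-integral of $I$ over the cuts that satisfy (A1) and separate $x$ from $c$. By \eqref{eq:nu}, it suffices to show that
\begin{equation}\label{eq:I}
I(i,\theta)\le64\,\eta^{-2}mu .
\end{equation}

If $\tau(q)\le t_s$, there is an executed triple $e'$, at some time $s'$, such that $E_q(s')$ holds and $\tau_{e'}(q)\le t_s$. Put $s_q=w_q/(4t_s^2)$. We distinguish three kinds of $e'$. In each case we use the following consequence of Lemma~\ref{lem:survival}, which also holds with added triples:
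\begin{equation}\label{eq:joint}
\Prob\big(E_c(s)\cap E_q(s')\big)\le2e^{-\eta\max\{w_cs,\,w_qs'\}}\le2e^{-\eta w_cs/2}e^{-\eta w_qs'/2}.
\end{equation}

\emph{(a) $e'=e$.} This requires $u(q)^2w_q\le u^2w_c$, a condition that does not involve $s$. By the first bound in \eqref{eq:joint}, such a center $q$ contributes to $I$ at most
\[
\frac{2w_q}{\eta\max\{w_c,w_q\}}\le\frac2\eta\min\Big\{1,\frac{u^2}{u(q)^2}\Big\}.
\]
By (A1),
\[
\sum_{q\in S}\min\Big\{1,\frac{u^2}{u(q)^2}\Big\}=\int_u^\infty\frac{2u^2}{t^3}\,|\{q\in S:u(q)\le t\}|\,dt\le2\Lambda mu .
\]
The total contribution is at most $4\Lambda mu/\eta\le\eta^{-2}mu$, because $4\Lambda\eta=12\delta^2\le1$.

\emph{(b) $e'\ne e$ and $s'\ge s_q$.} Then $E_q(s_q)$ holds. By \eqref{eq:joint}, the contribution of $q$ to the integrand of $I$ is at most
\[
2e^{-\eta w_cs/2}\,w_q\,e^{-\eta w_q^2/(8t_s^2)}\le4\eta^{-1/2}\,t_s\,e^{-\eta w_cs/2}.
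\]
Here we used $ve^{-v^2/2}\le1$ with $v=\sqrt\eta\,w_q/(2t_s)$.

\emph{(c) $e'\ne e$ and $s'<s_q$.} Then $u_{e'}(q)\le t_s\sqrt{s'/w_q}<1/2$. For $v\le1/2$, a cut in coordinate $j$ has relative distance at most $v$ from $q$ only if its threshold lies between $q_j/(1+v)$ and $q_j/(1-v)$. These cuts have total measure at most $\sum_j2vq_j^2/(1-v^2)^2\le4vw_q$. We bound the probability that $e'$ exists by the expected number of such triples, and apply the Mecke equation once more. By \eqref{eq:joint} for the run on $\Pi\cup\{e,e'\}$, the contribution of $q$ to the integrand is at most
\[
w_q\int_0^\infty4w_q\,t_s\sqrt{s'/w_q}\cdot2e^{-\eta w_cs/2}e^{-\eta w_qs'/2}\,ds'=8\sqrt{2\pi}\,\eta^{-3/2}\,t_s\,e^{-\eta w_cs/2}.
\]

Since $4+8\sqrt{2\pi}<25$, cases (b) and (c) together contribute to $I$ at most
\[
25\,\eta^{-3/2}m\int_0^\infty u\sqrt{w_c/s}\;e^{-\eta w_cs/2}\,ds=25\sqrt{2\pi}\,\eta^{-2}mu\le63\,\eta^{-2}mu .
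\]
Adding case (a) proves \eqref{eq:I}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:peel}(ii)]
By Lemmas~\ref{lem:charge} and~\ref{lem:expect}, the squared debt grows in expectation by at most $33\Lambda\delta^{-2}\eta^{-2}m\|x-c\|^2$. This is the claim with $\alpha_1=33\cdot384\cdot128^2$.
\end{proof}

\section{Analysis of Guarded Peeling (Theorem~\ref{theo:pointwise})}\label{app:pointwise}

\begin{lemma}\label{lem:round}
Suppose a round of Algorithm~\ref{alg:main} starts on a cell $(S,G)$ with $m\ge2$ centers, where $G$ is anchored in $S$ and has width at most $\kappa\le1-8\delta$. Then its calls of \textsc{Peel} satisfy (P1)--(P3). Every resulting cell has at most $31m/32$ centers, and an anchored guard of width at most $\kappa+8\delta$.
\end{lemma}

\begin{proof}
By the choice of $R$, we have $|N|>m/2$, and at least $m/2$ centers have level at least $R$.

\emph{Step 1.} Suppose $R>\fl(G)$, and take $z$ as the origin. (P1) is clear. By \eqref{eq:level2}, $\sigma\ge\delta R>0$. By \eqref{eq:level1}, an inactive center has norm at most $2R\le2\sigma/\delta$. This gives (P2). The center $z$ is never peeled off, so (P3) holds with $b=z$.

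The remainder has at most $m-|A|/2\le3m/4$ centers. A cell $B$ that was peeled off has $r_B\ge R$, because its sponsor has level at least $R$ and $\delta^{-1}\sqrt{w_q}\ge\sigma/\delta\ge R$ for all $q$. By Proposition~\ref{prop:peel}(i), every $q\in N$ then satisfies
\[
\dist(q,Q_{r_B}(G_B))\le\dist(q,Q_R(G))\le\delta R\le\delta r_B .
\]

\emph{Step 2.} Let $(B,H)$ have $|B|>3m/4$. Put $r=\fl(H)$, $Q=Q_r(H)$ and $N'=B\cap N$. The guard $H$ has width at most $\kappa+3\delta$, and
\begin{equation}\label{eq:near}
\dist(q,Q)\le\delta r\qquad\text{for all }q\in N'.
\end{equation}
We have just shown this if Step~1 was run. Otherwise it holds because $H=G$ and $R=r$. Moreover $n=|N'|>m/4$. We also have $n\ge2$: if $B=S$ then $n>m/2\ge1$, and if $B\ne S$ then $3m/4<m-1$ forces $m>4$.

In each coordinate, at least half of the points of $N'$ are at least as far from the corresponding side interval of $Q$ as the median $z$ is. Hence
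\[
\dist(z,Q)^2\le\frac2n\sum_{q\in N'}\dist(q,Q)^2\le2\delta^2r^2 .
\]
Adding $(z,r)$ to $H$ therefore gives a guard of width at most $\kappa+5\delta$, and (P1) holds.

Take $z$ as the origin. At most one center equals $z$, and $\lceil n/4\rceil\le n-1$, so $\sigma>0$. This $\sigma$ is the smallest norm in $A$, inactive centers have smaller norm, and $|A|\ge n/4=2\omega$. This gives (P2).

Since $z$ is a median, the outer side of any cut contains at most $n/2$ points of $N'$. Fewer than $n/8$ centers are peeled off before the last cut, so fewer than $5n/8$ points of $N'$ are peeled off in total. Fewer than $n/4$ points of $N'$ have norm above $\sigma$. Thus some $b\in N'$ with $\|b\|\le\sigma$ remains. Its level is $r$ by \eqref{eq:near}, which gives (P3).

Each cell peeled off has at most $m-n/2$ centers, and the remainder has at most $m-n/8$. Both numbers are at most $31m/32$. By Proposition~\ref{prop:peel}(i), the new guards are anchored and have width at most $\kappa+8\delta$.
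\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:pointwise}]
The initial guard is anchored and has width $0$, and $\sum_{t\ge1}8/(16t^2)=\pi^2/12<1$. By induction, Lemma~\ref{lem:round} applies in every round. A cell processed in round $t$ has at most $(31/32)^{t-1}k$ centers. So after $O(\log k)$ rounds every cell contains exactly one center.

Fix $x\in\R^d$ and $c\in U$, and follow the debt of $c$ in the cell containing $x$. It starts at $0$, and adding $z$ to the guard in Step~2 cannot increase it. In each round, the cell of $x$ goes through at most two calls of \textsc{Peel}, each with fresh randomness. We apply Proposition~\ref{prop:peel}(ii) to each call, conditionally on everything before it. Together with \eqref{eq:leaf}, this gives
\[
\E\|T(x)-c\|^2\le\Big(2\alpha_1\sum_{t\ge1}(16t^2)^{12}\,(31/32)^{t-1}\Big)\,k\,\|x-c\|^2 .
\]
The series converges, and we take $\alpha_0$ to be the expression in parentheses.
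\end{proof}

\section{The lower bound (Theorem~\ref{theo:lower})}\label{app:lower}

\begin{proof}
Let $d=k!$, and index the coordinates by the permutations $\pi$ of $\{1,\dots,k\}$. Define $c^{(1)},\dots,c^{(k)}$ by $c^{(l)}_\pi=\pi(l)$. For $l\ne l'$,
\[
\|c^{(l)}-c^{(l')}\|^2=dk(k+1)/6\ge dk^2/6\ge64 .
\]
Let $C_l$ consist of the $2d$ points obtained from $c^{(l)}$ by changing one coordinate by $\pm1$, and let $X=\bigcup_lC_l$. For the linear kernel, $\cost_{opt}(X)\le2dk$.

Let $T$ be an interpretable decision tree with at most $k$ leaves. We claim that some leaf meets two of the clusters. This is clear if no cut splits $X$. Otherwise consider the topmost cut that does. In its coordinate the data take the values $0,1,\dots,k+1$, so the cut separates two consecutive values. Any two consecutive values occur within one cluster, since $C_l$ takes the values $\pi(l)-1$, $\pi(l)$ and $\pi(l)+1$ in coordinate $\pi$. That cluster is split. If no leaf met two clusters, $T$ would need at least $k+1$ leaves.

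Two points $x,y$ from different clusters have distance at least $\sqrt{dk^2/6}-2\ge\frac12\sqrt{dk^2/6}$. A leaf containing both costs at least $\|x-y\|^2/2\ge dk^2/48$. Hence $\price(X)\ge k/96$ for the linear kernel.

For the Gaussian kernel, rescale $X$ so that $\gamma\|x-y\|^2\le1$ for all $x,y\in X$. This does not change the price for the linear kernel, and now
\[
\gamma\|x-y\|^2\le\Delta_K(x,y)=2\big(1-e^{-\gamma\|x-y\|^2}\big)\le2\gamma\|x-y\|^2 .
\]
By \eqref{eq:cost}, the Gaussian cost of every partition lies between $\gamma$ and $2\gamma$ times its linear cost. So $\price(X)\ge k/192$.
\end{proof}

\end{document}
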